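# Steepest ascent can take exponential expected time on Gaussian landscapes of treewidth two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study steepest ascent from a random start on Boolean fitness landscapes whose Walsh coefficients are independent centred Gaussians. Only the scopes and the variances are designed. With constraints of arity at most three and variances spread over an exponential range, the expected number of steps on $n$ variables can be $2^{\Omega(n)}$ on a constraint graph of bounded degree and treewidth two. With logarithmic degree, the number of steps can be $2^{\Omega(n/\log n)}$ with any fixed probability less than one. Treewidth two is the least possible. For coefficients with designed magnitudes and random signs, we obtain $2^{\Omega(n)}$ steps with probability $1-2^{-\Omega(n)}$, using binary constraints and pathwidth two.

## 1 Introduction

Our subject is the time that greedy local search needs on a sparse problem whose data are random. The variables are Boolean. At each step, *steepest ascent* flips a variable that gives the largest increase in fitness, and it stops when no flip gives an increase.

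Cohen, Cooper, Kaznatcheev and Wallace [1] showed that this process can be exponentially long at treewidth seven. Their example has four designed ingredients: a chain of scopes, a geometric sequence of scales, a table of values that solves a system of linear conditions, and a starting state. They call the example pathological, and ask for conditions that rule out such behaviour.

Randomness is a natural candidate for such a condition. Models of evolution and of spin glasses usually fix which variables interact and how strongly, and then draw the interactions at random. One might expect this to destroy any mechanism that counts. We show that it need not: the last two of the four ingredients can be left to chance.

### 1.1 Random soft constraints and fitness functions

For a set $S$ of variables, let $\chi_S(x)=(-1)^{\sum_{v\in S}x_v}$. Every function on $\{0,1\}^n$ has a unique *Walsh expansion* as a linear combination of the $\chi_S$.

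A *template* is a family of non-empty scopes $S$, each with a scale $\sigma_S>0$. It defines the random fitness function

$$F(x)=\sum_S \sigma_S\, g_S\, \chi_S(x), \tag{1}$$

where the $g_S$ are independent with a common law $\mu$. We assume throughout that $\mu$ is symmetric about zero, has no atom at zero, and satisfies $\mathbb E e^{t|g|}<\infty$ for some $t>0$. Examples are the standard Gaussian and the uniform laws on $[-1,1]$ and on $\{-1,1\}$. Constants may depend on $\mu$.

Models of this kind are standard in the theory of random landscapes [11]. Up to an additive constant, the Gaussian case contains every centred Gaussian landscape whose law is unchanged by exchanging the two values of any variable, since that symmetry makes distinct Walsh coefficients uncorrelated.

The *arity* is the largest size of a scope. The *constraint graph* joins two variables when they share a scope. The *gain* of a flip is the change in fitness that it causes.

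For any fixed state $a$, the functions $F(x)$ and $F(x\oplus a)$ have the same law. A uniformly random start is therefore equivalent to the start $0^n$, which we use in all proofs. We write $T$ for the number of steps of steepest ascent. Our bounds hold however ties are broken.

### 1.2 Bounded treewidth and long ascents

In the worst case, the role of treewidth is now understood. Kaznatcheev and van Marle [6] reduced the bound of [1] to pathwidth four. Kaznatcheev and Vazquez Alferez [7] reached pathwidth two, as did van Marle in parallel work reported there. They also note that an older network of Haken and Luby [4] has pathwidth three. Kaznatcheev and Volgering [8] made every ascent from a chosen start exponential at pathwidth three. All of these results prescribe the weights and the start.

In the other direction, Kaznatcheev, Cohen and Jeavons [5] proved that every ascent has at most $\binom{n+1}{2}$ steps when the variables are Boolean and the treewidth is one. This applies to every outcome of (1).

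### 1.3 Summary

We show that random landscapes have the same treewidth threshold as designed ones. Theorem 6 gives templates of arity three and treewidth two for which:

- $\mathbb E T=2^{\Omega(n)}$, with bounded degree;
- $T=2^{\Omega(n/\log n)}$ with any fixed probability less than one, with degree $O(\log n)$.

The proof makes steepest ascent build its own hard instance. Its greedy choices on auxiliary variables align many small random terms, and these add up to the coefficients of a binary counter.

When only the signs are random, Theorem 7 gives $T=2^{\Omega(n)}$ with probability $1-2^{-\Omega(n)}$, using binary constraints, degree four and pathwidth two. Both theorems use designed scales that grow geometrically along a chain, as in [1].

## 2 Earlier work on random fitness landscapes

### 2.1 Random and perturbed weights

Nowak and Krug [10] study how the pattern of interactions affects adaptive walks on NK landscapes. For Max-Cut, smoothed analysis shows that inverse-polynomial additive noise on bounded weights makes single-flip search polynomial at logarithmic degree [2] and quasi-polynomial in general [3].

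The closest lower bound is due to Michel and Scott [9]. They construct graphs on which, with random weights and a random start, some sequence of improving moves of up to three vertices has length $2^{\Omega(\sqrt n)}$ with high probability. Their sequence begins by moving auxiliary vertices to tune the effective weights, and we borrow the idea of such a preparatory phase. In their proof an adversary chooses the moves after seeing the weights, and they observe that the greedy rule avoids the long sequence. Here every move is a single flip chosen by the greedy rule.

### 2.2 A lower bound on the range of scales

The usual anti-concentration argument, as in [2], shows that widely spread scales are necessary in our setting. Write $\nu=\mathbb E|g|$ and $\rho=\sigma_{\max}/\sigma_{\min}$.

**Proposition 1.** *Suppose that $\mu$ has density at most $D$ and that each variable is in at most $P$ scopes. For $0<\gamma<1$, with probability at least $1-\gamma$, every ascent has at most $8D\nu n^2P2^P\rho/\gamma^2$ steps.*

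*Proof.* The gain of a constrained variable $v$ is one of at most $2^P$ sums $2\sum_{S\ni v}\pm\sigma_Sg_S$. Each lies in $[-t,t]$ with probability at most $Dt/\sigma_{\min}$. So, with probability at least $1-\gamma/2$, every improving flip gains at least $\gamma\sigma_{\min}/(2Dn2^P)$. By Markov's inequality, with probability at least $1-\gamma/2$, the range of $F$ is at most $4nP\nu\sigma_{\max}/\gamma$. Divide the second bound by the first. ∎

Thus a Gaussian template with $P=O(\log n)$ needs $\rho=2^{\Omega(n/\log n)}$ if it is to give $2^{\Omega(n/\log n)}$ steps with constant probability.

## 3 Long steepest ascents with random coefficients

We proceed in three stages. We first design a deterministic counter that tolerates small relative errors in its coefficients. We then show how steepest ascent sets the sign of one random term, and how many such terms produce a given magnitude. Finally we choose scales that make each sign be set at the right moment.

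### 3.1 Stage 1: A counter that tolerates errors

Let $\lambda=100$ and $0<\varepsilon\le 1/100$. For $1\le i\le N$, *level* $i$ consists of eight variables $s_i=(s_{i,0},\dots,s_{i,7})$. We write $u_i=s_{i,0}$. Level $0$ consists of one variable $u_0$. These are the *counter variables*. Define

$$f=-2800\,u_0+\sum_{i=1}^N\lambda^i\,\phi(s_i,u_{i-1}),$$

$$\phi(s,y)=-2y+\sum_{j=0}^7(a_j+b_jy)s_j-\sum_{j=1}^7 400(8-j)(1-s_{j-1})s_j,$$

with $a_j$ and $b_j$ as in the table below.

A level will only show the *patterns* $A_j=1^{j+1}0^{7-j}$ and $R_j=0^{j+1}1^{7-j}$, for $0\le j\le 7$. We write $Z$ for the all-zero pattern $R_7$. A level acts on the one below through the quantity $p(s)=-2+\sum_jb_js_j$.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $a_j$ | −2801 | 2 | $\varepsilon$ | 102 | 2 | 2 | $\varepsilon$ | 34 |
| $b_j$ | 2 | 100 | 0 | −100 | −4 | 36 | 0 | −32 |
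| $p(A_j)$ | 0 | 100 | 100 | 0 | −4 | 32 | 32 | 0 |

We call $A_1,A_2,A_5,A_6$ the *pushing* patterns. Since $p(R_j)=-2-p(A_j)$, every other pattern has $p\le2$.

The intended behaviour is as follows. When $u_i$ rises, level $i$ pushes $u_{i-1}$ up, stops pushing after a delay, and waits in $A_3$. When $u_{i-1}$ falls, the level pushes again and waits in $A_7$. When $u_{i-1}$ falls a second time, $u_i$ follows it and the level resets to $Z$. One variable thus carries both a request and its acknowledgement, as in single-track handshake circuits [12]. Postponing a flip by giving it a small gain is the device of [4, 7].

A *digit state* has $u_0=0$ and each level $i\ge1$ in $A_3$ (digit 0) or $A_7$ (digit 1). There are $2^N$ digit states.

The *field* $\partial_vf$ is the value of $f$ at $v=1$ minus its value at $v=0$. For $1\le j\le7$,

$$\lambda^{-i}\partial_{s_{i,j}}f=a_j+b_ju_{i-1}-400(8-j)(1-s_{i,j-1})+400(7-j)s_{i,j+1}, \tag{2}$$

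where the last term is absent for $j=7$. For $1\le i\le N$,

$$\lambda^{-i}\partial_{u_i}f=100\,p(s_{i+1})+(2u_{i-1}-1)-2800(1-s_{i,1}), \tag{3}$$

where the first term is absent for $i=N$. Finally,

$$\partial_{u_0}f=100\,p(s_1)-2800. \tag{4}$$

**Lemma 2.** *The Walsh expansion of $f$ has $21N+1$ non-constant terms $c_S\chi_S$. They are unary or binary, and:*

*(a) their constraint graph has pathwidth at most two, and each variable is in at most nine scopes;*

*(b) $c_S<0$ for $S=\{u_{i-1},s_{i,j}\}$ with $j\in\{3,4,7\}$, and $c_S>0$ for all the other scopes;*

*(c) $\sum_{S\ni v}|c_S|\le10^4\lambda^i$ for each variable $v$ of level $i$.*

*Proof.* A quadratic monomial with coefficient $w$ gives a binary Walsh coefficient $w/4$. Each level therefore has seven positive terms on $\{s_{i,j-1},s_{i,j}\}$, and six terms on $\{u_{i-1},s_{i,j}\}$ with the signs of the non-zero $b_j$.

The coefficient $c_{\{v\}}$ is $-1/2$ times the field of $v$ with all other variables set to $1/2$. In units of $\lambda^i$, this field is $a_j+b_j/2-200\in[-200,-148]$ for $s_{i,j}$ with $j\geq1$. It is $-2900$ for $u_0$, $-1400$ for $u_N$, and $-1500$ for the other $u_i$. This proves (b) and the count.

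For (a), list the bags $\{u_{i-1},s_{i,j-1},s_{i,j}\}$ by decreasing $i$, and within a level by increasing $j$. Each $u_i$ is in at most $1+2+6$ scopes, and each other variable is in at most four.

For (c), note that $\sum_j|b_j|=274$. In units of $\lambda^i$, the sum is at most $1450+(2802+27400)/4$ for $u_i$, and at most $100+5300/4$ for the other variables. ∎

### 3.2 Stage 2: Setting a sign

A *latch* on a scope $S$ consists of two new variables $z,z'$, both initially zero, and two terms

$$J\chi_{S\cup\{z\}}+B\chi_{\{z,z'\}}.$$

The new variables occur nowhere else. The latch contributes $J(-1)^z$ to the effective coefficient of $\chi_S$. We call it *open* if $B<0$ and neither new variable has flipped. The first such flip *closes* it.

**Lemma 3.** *Suppose that $|B|>|J|>0$. If the latch is not open, neither of its variables has an improving flip. If it is open, the better of its two flips has gain in $[2|B|,4|B|)$. If steepest ascent closes it at a state $x$, then $J(-1)^z=|J|\chi_S(x)$ from then on.*

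*Proof.* When the term in $B$ is positive, either flip loses at least $2|B|-2|J|$. In an open latch, flipping $z'$ gains $2|B|$, and flipping $z$ gains $2|B|-2J\chi_S(x)$. So $z$ is strictly better if $J\chi_S(x)<0$, and $z'$ is strictly better otherwise. After the better flip, both terms are positive. ∎

A latch thus records the value of $\chi_S$ at the moment it closes. The size of $B$ controls that moment, while the size of $J$ controls the weight of the record.

### 3.3 Stage 3: Setting a magnitude

Fix an accuracy $0<\eta<1$. Choose $0<\alpha\le\beta$, depending only on $\mu$ and $\eta$, such that independent $g,g'$ with law $\mu$ satisfy

$$\mathbb E\big[\,|g|\cdot\mathbf 1\{|g|>\beta\text{ or }|g'|\notin[\alpha,\beta]\}\big]\le\eta\nu/8. \tag{5}$$

This is possible by dominated convergence.

A *bundle* for a term $c\chi_S$, with *timing scale* $\omega>0$, consists of $M$ latches on $S$ with

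$$J_k=\frac{2|c|}{\nu M}\,g_k,\qquad B_k=\omega g'_k\qquad(1\le k\le M),$$

where all $g_k,g'_k$ are independent with law $\mu$. Its *effective coefficient* is $\tilde c=\sum_kJ_k(-1)^{z_k}$.

Latch $k$ is *regular* if $|g_k|\le\beta$ and $\alpha\le|g_k'|\le\beta$. We require

$$M>\frac{2|c|\beta}{\nu\omega\alpha}, \tag{6}$$

so that Lemma 3 applies to every regular latch. The variables of irregular latches may flip at any time and any number of times.

**Lemma 4.** *There is $\kappa=\kappa(\mu,\eta)>0$ and an event of probability at least $1-5e^{-\kappa M}$, depending only on the coefficients of the bundle, on which the following holds throughout steepest ascent. If every regular latch of the bundle that has closed did so at a state with $c\chi_S>0$, then*

$$|\tilde c-\theta c|\le4\eta|c|\quad\text{for some }\theta\in[0,1].$$

*If also no regular latch of the bundle is open, we may take $\theta=1$.*

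*Proof.* Consider the sums

$$X=\sum_kJ_k,\qquad Y=\sum_{k:\,B_k<0,\ cJ_k<0}2|J_k|,\qquad W=\sum_{k\text{ irregular}}2|J_k|.$$

By symmetry, $\mathbb EX=0$ and $\mathbb EY=|c|$. By (5), $\mathbb EW\le\eta|c|/2$. Each sum is $|c|$ times an average of $M$ independent variables whose common law depends only on $\mu,\eta$ and has an exponential moment. Chernoff's bound therefore gives the stated probability for the event

$$|X|\le\eta|c|,\qquad \big|Y-|c|\big|\le\eta|c|,\qquad W\le\eta|c|.$$

Let $G$ be the sum of $2|J_k|$ over the regular latches whose $z_k$ has flipped. By Lemma 3 and the hypothesis, these latches have $B_k<0$ and $cJ_k<0$. Hence $0\le G\le Y\le(1+\eta)|c|$ and

$$|\tilde c-\operatorname{sign}(c)\,G|\le|X|+W\le2\eta|c|.$$

The first claim follows with $\theta=\min(1,G/|c|)$. If no regular latch is open, then $G\ge Y-W\ge(1-2\eta)|c|$, which gives the second. ∎

We call a bundle *sound* when this event occurs.

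### 3.4 Encoding the counter by a template

By Lemma 2(b), the positive terms of $f$ can be recorded at the start, where every $\chi_S$ equals $1$. The three negative terms of level $i$ must wait until $u_{i-1}=1$ and $s_{i,3}=s_{i,4}=s_{i,7}=0$. The first delay of level $i$ provides this opportunity.

Let $\eta_1=10^{-6}$, with constants $\alpha_1,\beta_1$ from (5). Set

$$\varepsilon=\min\{1/100,\ \alpha_1/(4\beta_1)\},\qquad \eta_0=\varepsilon\eta_1,\qquad K=10^5\beta_1/\alpha_1,$$

and let $\alpha_0,\beta_0$ be the constants for $\eta_0$. The template $\mathcal T(N,M)$ has three parts.

1. Each positive term of $f$ is replaced by an *early* bundle, with accuracy $\eta_0$ and timing scale $K\lambda^N/\alpha_0$.
2. Each negative term, on $\{u_{i-1},s_{i,j}\}$, is replaced by a *late* bundle of level $i$, with accuracy $\eta_1$ and timing scale $\lambda^i/(4\beta_1)$.
3. There is one more scope $\{u_N\}$, the *trigger*, with scale $1500\lambda^N/\alpha_1$.

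No deterministic term remains, so the fitness function has the form (1). The ratios $|c|/\omega$ are bounded independently of $N$. Hence (6) holds for all bundles once $M$ exceeds a constant, which we assume.

By Lemma 3, the best flip of an open regular latch has gain

$$\text{at least }2K\lambda^N\ \text{ (early)},\qquad\text{in }[2\varepsilon\lambda^i,\lambda^i)\ \text{ (late, level } i). \tag{7}$$

The trigger is *armed* if its random coefficient $g$ lies in $[-\beta_1,-\alpha_1]$. It then adds between $3000\lambda^N$ and $3000(\beta_1/\alpha_1)\lambda^N$ to the field of $u_N$. By (5), this has probability at least $(1-\eta_1/8)/2>0.49$.

**Lemma 5.** *If every bundle of $\mathcal T(N,M)$ is sound and the trigger is armed, then steepest ascent from the all-zero state takes the counter variables through all $2^N$ digit states. In particular, $T\ge2^N$.*

The proof is a check of the available flips, given in Appendix A. Our main theorem follows from it.

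**Theorem 6.** *Let $\mu$ be symmetric, with no atom at zero and with an exponential moment. There are constants $\delta,C>0$ such that the following hold for all large $n$, for steepest ascent from a uniformly random start.*

*(a) There is a template on $n$ variables, of arity three, treewidth two and degree at most $C$, for which $\mathbb ET\ge2^{\delta n}$.*

*(b) For each integer $1\le r\le\sqrt n$, there is a template on $n$ variables, of arity three, treewidth two and degree at most $C\log n$, for which*

$$\Pr\big[T\ge2^{\delta n/(r\log n)}\big]\ge1-(2/3)^r.$$

*Proof.* Start with the path decomposition from Lemma 2(a). For each latch on $S$, attach the bag $S\cup\{z\}$ to a bag containing $S$, and attach $\{z,z'\}$ to this new bag. All bags have at most three variables, so $\mathcal T(N,M)$ has treewidth two.

The template has $8N+1+2M(21N+1)\le53MN$ variables, each in at most $9M$ scopes. We pad with unconstrained variables to reach exactly $n$.

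Let $q=5e^{-\kappa M}$, using the smaller of the two constants $\kappa$ for $\eta_0$ and $\eta_1$. The bundles and the trigger are independent. For $q<1$, Lemma 5 gives

$$\Pr[T\ge2^N]\ge0.49\,(1-q)^{21N+1}. \tag{8}$$

For (a), choose a constant $M$ with $(1-q)^{21}\ge3/4$, and let $N=\lfloor n/(53M)\rfloor$. Then $\mathbb ET\ge\frac13(3/2)^N$.

For (b), choose $M=\Theta(\log n)$ with $q\le n^{-2}$. Take $r$ disjoint copies of $\mathcal T(N,M)$, where $N=\lfloor n/(53Mr)\rfloor$. For large $n$, the bound in (8) is at least $1/3$, so each copy independently meets the hypothesis of Lemma 5 with at least this probability. The steps made within any one copy form a steepest ascent of that copy. Hence $T\ge2^N$ with probability at least $1-(2/3)^r$. ∎

## 4 Binary constraints with random signs

When $\mu$ is uniform on $\{-1,1\}$, the magnitudes are exact and latches are unnecessary. We use a level that passes on a flip whatever its signs are, and triples it for a constant fraction of sign choices. It combines the small gains of [4, 7] with three inputs of alternating sign, which Michel and Scott [9] use in their worst-case construction.

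**Theorem 7.** *Let $\mu$ be uniform on $\{-1,1\}$. There is a template on $6N+1$ variables, with only binary scopes, degree four and pathwidth two, for which $T\ge3^{N/10}$ from a uniformly random start with probability $1-2^{-\Omega(N)}$.*

*Proof.* For $1\le i\le N$, level $i$ has variables $u_i,y_i$ and $d_{i,h},e_{i,h}$ for $h=1,2$. There is one further variable $y_{N+1}$. With $W=8^i$, the scales are:

| scope | $\{y_{i+1},u_i\}$ | $\{u_i,y_i\}$ | $\{u_i,d_{i,h}\}$ | $\{d_{i,h},e_{i,h}\}$ | $\{e_{i,h},y_i\}$ |
|---|---|---|---|---|---|
| scale | $7W$ | $W$ | $2W+\frac1{2i+h}$ | $2W$ | $W$ |

We drop the index $i$ where it is clear. The degree is four. The bags $\{y_{i+1},u\}$, $\{u,d_1,e_1\}$, $\{u,e_1,y\}$, $\{u,d_2,y\}$, $\{d_2,e_2,y\}$, listed for $i=N,\dots,1$, give pathwidth two.

*Improving flips.* Call a term *violated* if its value is negative. Comparing scales shows that $u_i$, $d_h$ and $e_h$ have improving flips exactly when their terms with $y_{i+1}$, $u$ and $d_h$, respectively, are violated. The three terms joining $y$ to its own level cast the *votes*

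$$v_0=g_{\{u,y\}}(-1)^u,\qquad v_h=g_{\{e_h,y\}}(-1)^{e_h}\quad(h=1,2).$$

The remaining term at $y$, if present, has scale $7W/8$. So $y$ has an improving flip exactly when $(-1)^y$ differs from the majority vote.

An improving flip of $d_h$ is *slow* if the term on $\{d_h,e_h\}$ is not violated. It gains $2/(2i+h)<1$. Every other improving flip gains at least $2$ and is called *fast*. Steepest ascent therefore takes fast flips first, and orders slow flips by increasing $i$ and then increasing $h$.

Call a level *settled* if it has no improving flip. Call it *twisted* if the products of the signs along the paths $uy$, $ud_1e_1y$ and $ud_2e_2y$ alternate. Levels are independently twisted with probability $1/4$. Let $t(i)$ count the twisted levels up to $i$.

*Claim.* Let $0\le i<N$. Suppose that $y_{i+1}$ has just flipped, that levels $1,\dots,i$ were settled before this flip, and that there is now no fast flip above level $i$. Then steepest ascent stays in levels $1,\dots,i$ until they are settled again. Counting the initial flip, $y_1$ flips at least $3^{t(i)}$ times.

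The case $i=0$ is immediate. For $i\ge1$, the priorities above make level $i$ flip $u$, then $d_1,e_1$, then $d_2,e_2$. This reverses $v_0,v_1,v_2$ in turn. Whenever the majority changes, $y_i$ is the only fast flip. After it flips, the induction hypothesis applies, and the lower levels settle before level $i$ continues. The majority changes at least once. In a twisted level it changes three times, since up to a common sign the votes run through

$$(+,-,+),\quad(-,-,+),\quad(-,+,+),\quad(-,+,-).$$

This proves the claim.

*Starting the process.* Call a level *primed* if $g=-1$ on $\{u,d_1\}$ and $\{e_2,y\}$, and $g=1$ on the other five scopes inside the level. Levels are independently primed with probability $2^{-7}$.

In a primed level $i$, the variables $d_h,e_h$ stay zero until its first slow flip. Meanwhile $v_0=(-1)^u$, $v_1=1$ and $v_2=-1$. Exactly one $d_h$ has an improving flip, namely the one with $v_h=v_0$. So a slow flip is eventually made in this level.

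Just before that flip there is no fast flip anywhere, all lower levels are settled, and $(-1)^y=v_0$. The flip of $d_h$ is followed by $e_h$, which reverses the majority, and then by $y_i$. The claim now gives $T\ge3^{t(i-1)}$.

With probability $1-2^{-\Omega(N)}$, some level above $N/2$ is primed and, by Chernoff's bound, $t(\lfloor N/2\rfloor)\ge N/10$. ∎

## 5 Conclusion and Discussion

Independent centred coefficients and a random start do not guarantee short steepest ascents, even at treewidth two. By [5], the treewidth cannot be lowered. For Gaussian landscapes in which each variable is in $O(\log n)$ scopes, Proposition 1 and Theorem 6(b) point to the range of scales as the relevant condition. A polynomial range gives polynomial ascents with high probability, and an unrestricted range need not.

Our scopes and scales are designed, so the results do not concern random constraint graphs or the usual NK model with equal variances. The exponential expectation in Theorem 6(a) is obtained from a rare event, while the bound for typical outcomes in Theorem 6(b) loses a logarithm in both the degree and the exponent. We do not know whether either loss is necessary for Gaussian coefficients. It is also open whether Theorem 6 holds for Gaussian coefficients on binary scopes alone, or for constraints whose table entries are independent.

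## Appendix A: Proofs of Lemmas

Throughout, every bundle is sound and the trigger is armed. A *counter flip* is a flip of a counter variable. We say that the run is *calibrated* at a given time if:

- **(C1)** no regular early latch is open;
- **(C2)** every regular latch that has closed did so at a state with $c_S\chi_S>0$;
- **(C3)** every level with an open regular late latch shows $Z$, $A_0$ or $A_1$.

Flips in irregular latches change neither these conditions nor the counter variables, and Lemma 4 already covers their effect on gains. Every ascent is finite, so such flips cannot postpone the other flips forever.

A variable *prefers* 1 if its field in $F$ is positive, and prefers 0 if that field is negative.

**Lemma 8.** *Suppose that the run is calibrated, that every level $i\geq1$ shows a pattern, and that no level $i$ shows $A_4$ while $u_{i-1}=1$. Then:*

**(M1)** *If level $i$ shows $A_m$, then among $s_{i,1},\dots,s_{i,7}$ only $s_{i,m+1}$ can have an improving flip, and none can if $m=7$. Its gain is within $0.1\lambda^i$ of $(a_{m+1}+b_{m+1}u_{i-1})\lambda^i$. For $m\in\{1,5\}$, we call this flip the* delay *of level $i$, and its gain is within $0.1\varepsilon\lambda^i$ of $\varepsilon\lambda^i$.*

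**(M2)** *If level $i$ shows $R_m$ with $m\le6$, then among these variables exactly $s_{i,m+1}$ has an improving flip, with gain at least $297\lambda^i$. In $Z$, none has.*

**(M3)** *If $i<N$ and level $i+1$ is pushing, then $u_i$ has field at least $398\lambda^i$. The field of $u_N$ is always at least $198\lambda^N$.*

**(M4)** *If $i<N$, level $i+1$ is not pushing, and either $i=0$ or $s_{i,1}=0$, then $u_i$ prefers 0.*

**(M5)** *If $1\le i<N$, level $i+1$ shows $A_3$ or $A_7$, and $s_{i,1}=1$, then $u_i$ prefers the value of $u_{i-1}$. Its field has absolute value at most $1.1\lambda^i$.*

*Proof.* First suppose that every effective coefficient equals $c_S$. By (2), the field of $s_{i,j}$ in units of $\lambda^i$ is:

- at most $102-400=-298$ if its predecessor is 0;
- at least $398$ if its predecessor and successor are both 1;
- equal to $a_j+b_ju_{i-1}$ otherwise.

The last value is $\varepsilon$ for $j\in\{2,6\}$, is $-2$ for $j=4$ with $u_{i-1}=1$, and is at least $2$ in all other cases. This gives (M1) and (M2).

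By (3) and (4), in the same units, the field of $u_i$ is at least $3200-2801=399$ in (M3), at most $201-2800$ in (M4), and exactly $2u_{i-1}-1$ in (M5). With the trigger, the field of $u_N$ is at least $3000-2801=199$.

Next replace each $c_S$ by $\theta_Sc_S$, as in Lemma 4. We can take $\theta_S=1$ except for late bundles of a level $i$ that shows $Z$, $A_0$ or $A_1$. The change to the fitness at such a level is

$$\lambda^i\sum_{j\in\{3,4,7\}}(1-\theta_j)\,|b_j|\,(u_{i-1}-\tfrac12)(s_{i,j}-\tfrac12).$$

Here $s_{i,3},s_{i,4},s_{i,7}$ and their predecessors are all zero. Their fields move by at most $50\lambda^i$, and so remain at most $-248\lambda^i$. The effect on $u_{i-1}$ is to lower $p(s_i)$ by an amount between $0$ and $(100+4+32)/2=68$. Thus $A_1$ still has $p\ge32$, while $Z$ and $A_0$ still have $p\le2$. All the conclusions persist.

Finally, by Lemmas 2(c) and 4, the remaining error in a field at level $i$ is at most $2\cdot4\eta_1\cdot10^4\lambda^i<0.1\lambda^i$. The variables $s_{i,2}$ and $s_{i,6}$ meet only early bundles, so their error is less than $0.1\varepsilon\lambda^i$. ∎

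**Lemma 9.** *Suppose that the run is calibrated, level $k$ shows $A_1$ (respectively $A_5$), and all higher levels show $A_3$ or $A_7$. Suppose that $u_{k-1}=1$ and that all other counter variables below level $k$ are zero. Then the run stays calibrated and reaches the digit state in which level $k$ shows $A_3$ (respectively $A_7$), levels $1,\dots,k-1$ show $A_3$, and higher levels are unchanged.*

*Proof.* Let $L$ be the list

$$s_{k-1,1},\ u_{k-2},\ s_{k-2,1},\ \dots,\ s_{1,1},\ u_0,$$

which is empty if $k=1$. Call the steps $A_1\to A_2\to A_3$ and $A_5\to A_6\to A_7$ at levels up to $k$ the *finishing flips*. We show by induction that, until $u_0$ falls from 1 to 0:

1. the counter flips made so far are an initial segment of $L$, interleaved with finishing flips;
2. level $i$ makes its delay only when $u_{i-1}=1$ and, if $i\ge2$, also $u_{i-2}=1$;
3. the run is calibrated.

Consider a state reached in this way. Each $u_i$ with $i\ge k$ prefers its current value 1, by (M5) or (M3).

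Now let $i<k$ and $u_i=1$. If level $i+1$ is pushing, then $u_i$ prefers 1 by (M3). Otherwise level $i+1$ has finished. For $i\ge1$, statements 1 and 2 then give $s_{i,1}=u_{i-1}=1$, so $u_i$ prefers 1 by (M5). For $i=0$, it prefers 0 by (M4).

If $i<k$ and $u_i=0$, then level $i+1$ shows $Z$, $A_0$ or $A_1$. In the first two cases (M4) applies. In the third, $u_i$ is next in $L$.

Together with (M1) and (M2), this identifies all improving counter flips. They are the next flip of $L$, the available finishing flips, and the fall of $u_0$ once level 1 has finished. So statement 1 persists.

While $u_{i-1}$ has yet to rise, the next flip of $L$ gains at least $1.9\lambda^i$. This beats the delays of levels $i$ and $i+1$, which gain at most $1.1\varepsilon\lambda^{i+1}\le1.1\lambda^i$. So statement 2 persists.

By (7), the same flip beats every regular late latch of level $i$. Such a latch can therefore close only when $u_{i-1}=1$. By (C3), we then have $\chi_S=-1$, as (C2) requires. While the latch is open, it offers a gain of at least $2\varepsilon\lambda^i$, which beats the delay of level $i$. Hence (C3) persists as well, and so does statement 3.

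The delay of level 1 is made only after $L$ is complete, and it loses to every finishing flip at a higher level. So all higher levels finish first. Level 1 then finishes, and $u_0$ falls. An improving counter flip is available at every earlier time, so the run does reach this state. ∎

**Lemma 10.** *Suppose that the run is calibrated at a digit state whose lowest digit 0 is at level $k$. Then it reaches the situation of Lemma 9, with level $k$ in $A_5$ and higher levels unchanged.*

*Proof.* By (C1) and (C3), no regular latch is open, so the run stays calibrated. Say that the carry is *at* $i$ if all counter variables below level $i$ are zero and the others are unchanged. Initially it is at 1.

Suppose that the carry is at $i<k$. Level $i$ shows $A_7$, and by Lemma 8 the only improving counter flip is the fall of $u_i$. This gives $R_0$.

While level $i$ shows $R_m$ with $m\le6$, the variable $u_i$ prefers 0, by (M5) for $m=0$ and by (M4) afterwards. The flip of $s_{i,m+1}$ gains at least $2.97\lambda^{i+1}$. The only other counter flips that can improve are $u_{i+1}$ and $s_{i+1,4}$, which gain at most $1.1\lambda^{i+1}$ and $2.1\lambda^{i+1}$. So level $i$ resets to $Z$, and the carry is at $i+1$.

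When the carry is at $k$, the flips $s_{k,4}$, $s_{k,5}$ and $u_{k-1}$ become available in turn. Each gains at least $1.9\lambda^k$. Their only possible competitors among counter flips are the fall of $u_k$ and the delay of level $k$, which gain at most $1.1\lambda^k$. So these three flips are made, giving the required state. ∎

*Proof of Lemma 5.* As long as (C2) holds, Lemma 4 gives $|\tilde c_S|\le2|c_S|$ for all bundles. By Lemma 2(c), every counter flip then gains at most

$$(4\cdot10^4+3000\beta_1/\alpha_1)\lambda^N<K\lambda^N.$$

By (7), no counter variable flips and no regular late latch closes while a regular early latch is open. The regular early latches therefore close at states with $\chi_S=1$, which maintains (C2). Once none is open, the run is calibrated and all counter variables are still zero.

By Lemma 8, the first three counter flips are $u_N$, $s_{N,1}$ and $u_{N-1}$. Each offers a gain greater than $\lambda^N$ until it is made, so no regular late latch closes meanwhile. Lemma 9, with $k=N$, now leads to the digit state with all digits 0.

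From any digit state that has a digit 0, Lemmas 10 and 9 change the lowest 0 to 1 and all lower digits to 0. This adds one in binary, so all $2^N$ digit states are visited. ∎
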